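# The Price of Coarse-to-Fine Noise for Multivariate Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-contrastive estimation (NCE) trains a point process using $M$ noise events per observed event. If the noise equals the true process, the asymptotic covariance is $1+1/M$ times that of maximum likelihood. To make noise cheap, Mei, Wan and Eisner (2020) first draw one of $C$ clusters and then draw an event type from a fixed distribution on that cluster. We determine the statistical price of this shortcut. Suppose that the true intensities of the $K$ types are nonnegative combinations of $R$ functions of time and history, and that each type may join $L$ clusters. With the best such noise, the worst-case factor becomes $1+r/M$, where, up to absolute constants,
$$r\asymp\max\Big\{1,\ \min\Big\{\frac KC,\ \frac{R}{L\ln(eC/L)}\Big\}\Big\}.$$
When $C/L$ and $K/(CR)$ tend to infinity, we find the exact asymptotics $r\sim 1/(1-(L/C)^{L/R})$. We also determine the optimal orders for small noise budgets and for history-dependent refinement of a partition.

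## 1 Introduction

Maximum likelihood estimation (MLE) for a multivariate point process must sum intensities over all event types and integrate them over time. Mei et al. (2020) avoid this by training the model to distinguish observed events from sampled noise events. They prove that the excess asymptotic covariance is $O(1/M)$. The constant in their bound is proportional to the largest ratio of a true intensity to a noise intensity.

That ratio equals 1 when the noise is the true process, but such noise is expensive to sample. Their practical method therefore uses **coarse-to-fine noise**, in which history affects only the choice of a cluster of types. They suggest four ways to improve it: learned partitions, overlapping clusters, several levels of clusters, and refinements that depend on history. Their analysis leaves open how small any of these can make the constant.

We answer this question for processes whose intensities have $R$ nonnegative components. A single cluster always achieves the constant $R$. For large $K$, and for $1\ll\ln C\ll R$, the best partition into $C$ clusters achieves only $(1+o(1))R/\ln C$ in the worst case. Halving the constant thus requires *squaring* the number of clusters. Letting each type join two clusters has the same effect.

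Our upper bounds come from an explicit randomized construction. Our lower bounds allow the cluster intensities to be arbitrary functions of the history, chosen with full knowledge of the true process.

## 2 Preliminaries

### 2.1 Event Streams and Intensities

We observe $N$ independent event streams on $[0,T)$ from a point process $p^*$ with types $1,\dots,K$. A **context** $z=(t,x_{[0,t)})$ is a time together with its history. The model has intensities $\lambda_k(z)$ that depend on a parameter $\theta$. They equal the true intensities $\lambda^*_k(z)$ at $\theta^*$.

Define a measure $\mu$ on contexts by
$$\int f\,d\mu=\mathbb E_{p^*}\int_0^T f(t,x_{[0,t)})\,dt .$$
The **mass** of a family $g=(g_1,\dots,g_K)$ of nonnegative functions is $\|g\|=\sum_k\int g_k\,d\mu$. Thus $\|\lambda^*\|$ is the expected number of events in a stream, which we assume is positive and finite. Inequalities between families hold for all $k$ and $\mu$-almost all $z$. For a nonnegative vector or matrix, $|\cdot|$ is the sum of its entries.

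### 2.2 The Efficiency of NCE

NCE draws noise events with total intensities $\nu_k(z)$, conditioned on the observed history. It maximizes
$$\sum_{\text{observed }(k,z)}\ln\frac{\lambda_k(z)}{\lambda_k(z)+\nu_k(z)}+\sum_{\text{noise }(k,z)}\ln\frac{\nu_k(z)}{\lambda_k(z)+\nu_k(z)} .$$
Mei et al. write $\nu=M\lambda^{\mathrm q}$. Only the product matters, so we define the **budget** as $M=\|\nu\|/\|\lambda^*\|$.

Let $s_k=\nabla_\theta\ln\lambda_k$ at $\theta^*$, and let $\omega_k=\nu_k/(\lambda_k^*+\nu_k)$. Integrating where $\lambda_k^*>0$, put
$$\mathbf I_*=\sum_k\int\lambda_k^*\,s_ks_k^\top d\mu,\qquad \mathbf I_M=\sum_k\int\omega_k\lambda_k^*\,s_ks_k^\top d\mu. \tag{1}$$
The first matrix is the Fisher information. Theorem 3 of Mei et al. shows that $\sqrt N(\hat\theta-\theta^*)\to\mathrm{Normal}(0,\mathbf I_M^{-1})$ for sufficiently large $M$, under identifiability, compactness, smoothness and nonsingularity assumptions. Our results concern the matrices (1) directly.

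Each event keeps a fraction $\omega_k$ of its information. We call the average of this fraction the **mean efficiency**:
$$\mathrm{Eff}=\frac1{\|\lambda^*\|}\sum_k\int\omega_k\lambda_k^*\,d\mu .$$

### 2.3 Coarse-to-Fine Noise

For integers $1\le L\le C$, a **$(C,L)$-noise** has the form
$$\nu_k(z)=\sum_{c=1}^C b_{kc}\,a_c(z), \tag{2}$$
where the $a_c\ge0$ are integrable, $b_{kc}\ge0$, and each $k$ has at most $L$ nonzero coefficients. Normalizing each column of $b$ gives the refinement probabilities $q(k\mid c)$ of Mei et al.

The case $L=1$ is a partition, and $L=C$ is unrestricted overlap. Several levels of clusters also fit (2). If a binary tree branches in a history-dependent way at $J$ nodes, group its leaves by the last history-dependent edge above them, if there is one. This gives at most $2J+1$ clusters.

A family has **nonnegative rank** at most $R$ if it has the form (2) with $C=L=R$. Examples include the conditional intensities of a Poisson process modulated by a hidden $R$-state Markov chain. A family has **rank** at most $R$ if its members span a space of dimension at most $R$, which is a weaker condition. Both notions refer to intensities, not to their logarithms.

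**Assumption 1 (Low rank).** *The family $g$ has positive finite mass. Either its nonnegative rank is at most $R$, or $L=1$ and its rank is at most $R$.*

Our bounds use three quantities:
$$H=L\ln\frac{eC}{L},\qquad \Delta=\max\Big\{1,\min\Big\{\frac KC,\frac RH\Big\}\Big\},\qquad \Psi=\frac1{1-(L/C)^{L/R}}\quad(C>L).$$

## 3 Designing Coarse-to-Fine Noise

Suppose that $\nu\ge\lambda^*$ and $\|\nu\|=r\|\lambda^*\|$. After rescaling $\nu$ to budget $M$, we have $\omega_k\ge M/(M+r)$ everywhere. Hence, for every parameterization with nonsingular $\mathbf I_*$,
$$\mathbf I_M^{-1}\preceq\Big(1+\frac rM\Big)\mathbf I_*^{-1}. \tag{3}$$
We therefore look for a $(C,L)$-noise of small mass that lies above a given family $g$.

### 3.1 Assigning Types to Random Prototypes

Write $g_k=\sum_{j=1}^R W_{kj}f_j$, where $W\ge0$ and each $f_j\ge0$ has unit mass.

**Partitions.** Draw $C$ **prototypes** $\alpha_1,\dots,\alpha_C$ uniformly from the probability simplex in $\mathbb R^R$. If $C=1$, use the center of the simplex instead. Set $a_c=\sum_j\alpha_{cj}f_j$. Assign type $k$ to the cluster that minimizes $\max_j W_{kj}/\alpha_{cj}$, and let $b_{kc}$ be that minimum. Then $\nu\ge g$.

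**Overlapping clusters.** Divide the $R$ components into $L$ groups of nearly equal size. Run the partition construction on each group with $\lfloor C/L\rfloor$ prototypes, and add the results. Each type joins one cluster per group.

### 3.2 Computational Cost

Given the factorization of $g$, the assignment takes $O(KCR/L)$ arithmetic operations. In practice $g$ would come from a pilot model.

We count noise events because each requires an evaluation of the model in every training epoch. When noise samples are reused, as in the main experiments of Mei et al., the cluster intensities need to be evaluated only once.

### 3.3 Theoretical Guarantees and Matching Lower Bounds

Below, $c_1,c_2,\dots$ are positive absolute constants.

**Theorem 1 (Construction).** *Under Assumption 1, there is a $(C,L)$-noise $\nu\ge g$ for which $r=\|\nu\|/\|g\|$ satisfies:*

*(a) $r\le c_1\Delta$ and $r\le\lceil R/L\rceil$;*

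*(b) $r\le(1+\varepsilon)\Psi$ whenever $C/L$ exceeds a constant that depends only on $\varepsilon>0$.*

Taking $g=\lambda^*$ gives (3). The theorem also applies when the true process has high rank. Take $g$ to be any noise with $R$ overlapping clusters. Then a $(C,L)$-noise with $r$ times as many events has an information matrix at least as large.

The proof, in Appendix A, rests on a volume identity. For any $w$ in the simplex, a random prototype satisfies $\rho\alpha\ge w$ with probability exactly $(1-1/\rho)^{R-1}$. Setting this equal to $1/C$ suggests the formula for $\Psi$.

Simple processes already give matching lower bounds. For a nonzero matrix $W\ge0$ with $K$ rows, the **phase model** of $W$ is the Poisson process with
$$\lambda_k(t)=W_{kj}\,e^{\theta_{kj}}\quad\text{for }t\in[j-1,j),\qquad\theta^*=0 .$$
It has one phase for each column and one parameter for each positive entry. Its nonnegative rank is at most the number of phases. Both matrices in (1) are diagonal. The **variance inflation** $v_{kj}\in[1,\infty]$ of a parameter is its diagonal entry in $\mathbf I_*$ divided by its diagonal entry in $\mathbf I_M$.

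**Theorem 2 (Optimal order).** *For all $K,R,C,L$, there is a phase model with $K$ types and at most $R$ phases such that, for every $M>0$ and every $(C,L)$-noise of budget $M$, the average of $v_{kj}$ over the parameters is at least $1+c_2\Delta/M$.*

This average is $\operatorname{tr}(\mathbf I_*\mathbf I_M^{-1})/\dim\theta$. It is the usual second-order measure of excess held-out log-loss relative to MLE. For the worst parameter, we can also match the leading constant.

**Theorem 3 (Optimal constant).** *For every $\varepsilon\in(0,1)$ there is an $A$ with the following property. If $C/L\ge A$ and $K\ge ACR$, there is a phase model with $K$ types and $R$ phases such that, for every $M>0$ and every $(C,L)$-noise of budget $M$,*
$$\max_{k,j}v_{kj}\ge1+(1-\varepsilon)\frac{\Psi}{M}.$$

The hard matrix has independent entries that are exponential with probability $1/\rho$ and zero otherwise. Any fixed vector covers a random row, using at most $\rho$ times the row's mass, with probability at most $(1-1/\rho)^R$. This nearly equals the success probability of a random prototype, which is why the bounds meet. Appendix B proves Theorems 2 and 3.

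When $M<\Delta$, the noise may be unable to cover the whole process. It can then pay to cover only part of it, which leads to a square-root law.

**Theorem 4 (Small budgets).** *Let $M\ge1$. If $\lambda^*$ has nonnegative rank at most $R$, some $(C,L)$-noise of budget $M$ has*
$$\mathrm{Eff}\ge c_3\min\{1,\sqrt{M/\Delta}\}.$$
*Conversely, there is a phase model with $K$ types and at most $R$ phases, depending on $M$, on which every such noise has $\mathrm{Eff}\le39\sqrt{M/\Delta}$.*

Finally, we let the refinement depend on history. A **refined noise** with $C$ clusters and width $D\ge1$ has the form
$$\nu_k(z)=\phi_k\big(u_k^\top h_{c(k)}(z)\big).$$
Here $c(k)\in\{1,\dots,C\}$, the vectors $u_k$ and states $h_c(z)$ in $\mathbb R^D$ are arbitrary, and each $\phi_k\ge0$ is nondecreasing. With $C=1$, this includes a neural Hawkes process of hidden size $D$ (Mei and Eisner, 2017). It also includes a positive cluster intensity multiplied by a within-cluster softmax of width $D-1$.

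**Theorem 5 (History-dependent refinement).** *If $\lambda^*$ has nonnegative rank at most $R$, some refined noise achieves $\mathrm{Eff}\ge1/2$ with*
$$M\le c_4\Big(1+\frac R{D+\ln C}\Big).$$
*Conversely, there is a phase model with $R$ phases and $R^{O(D+\ln C)}$ types on which every refined noise with $\mathrm{Eff}\ge1/2$ has $M\ge c_5R/(D+\ln C)$.*

So, up to constants, doubling the number of clusters is worth one hidden dimension. Appendix C proves Theorems 4 and 5. Appendix D shows that Theorem 1(a) fails for overlapping clusters if nonnegative rank is replaced by rank.

## 4 Related Work

NCE is due to Gutmann and Hyvärinen (2010). Ma and Collins (2018) analyzed its efficiency for conditional models, and Mei et al. (2020) extended that analysis to event streams. Uehara et al. (2018) optimize the contrastive loss. Chehab et al. (2022, 2023) optimize the noise distribution without a constraint such as (2). Class-based and hierarchical distributions over large vocabularies go back at least to Goodman (2001) and Mnih and Hinton (2009). We know of no earlier matching bounds on the efficiency of NCE with clustered noise.

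The closest mathematical work concerns coverings. Rogers and Zong (1997) bound the number of translates of one convex body needed to cover another. Their bound covers an $n$-dimensional body $B$ by $O(n\ln n)(1-1/\rho)^{-n}$ translates of $-(\rho-1)B$. Our Lemma 1 is an averaged variant of this bound, and it uses the shrinking argument familiar from Blum and Kalai (1999). Averaging removes the factor $n\ln n$, which would spoil the leading constant when $C$ is polynomial in $R$.

Merging types also resembles quantizing the output of a channel with $R$ inputs. For fixed $R$, the worst-case loss of mutual information has order $C^{-2/(R-1)}$ (Tal, 2017; Kartowsky and Tal, 2019). Tang (2022) studies coverings of the simplex in Kullback–Leibler divergence, including coverings with subexponentially many centers. That work foreshadows the logarithmic return to $C$ for partitions. Our bounds concern NCE variance, allow overlap, hold uniformly in $K,R,C,L$, and identify the leading constant in the regime of Theorem 3.

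The distribution in the proof of Theorem 3 is borrowed from information theory. It is the capacity-achieving input of the additive exponential-noise channel (Verdú, 1996). Theorem 5 uses the uniform convergence method of Vapnik and Chervonenkis (1971).

## 5 Conclusion

For processes of bounded nonnegative rank, we have determined how small coarse-to-fine noise can make the constant in the $O(1/M)$ guarantee for NCE. When there are many types and $H\ll R$, the worst-case gain is logarithmic in the number of clusters and nearly linear in the number of clusters per type.

These are worst-case results about the NCE objective. They do not predict performance on a particular dataset, and they do not bound other estimators. The optimal order for overlapping clusters under a bound on ordinary rank remains open.

# Appendices

## A Proof Details for the Construction

Let $\psi(x)=1/(1-e^{-x})$ for $x>0$, so that $\Psi=\psi(L\ln(C/L)/R)$. The function $\psi$ decreases and $x\psi(x)$ increases. These facts and $e^x\ge1+x$ give
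$$\psi(\beta x)\le\max\{1,1/\beta\}\,\psi(x)\quad(\beta>0),\qquad \psi(x)\le1+1/x. \tag{4}$$

**Lemma 1.** *Let $g$ have rank at most $n+1$. There is a $(1,1)$-noise above $g$ of mass at most $(n+1)\|g\|$. For $n\ge1$ and $C\ge2$, there is a $(C,1)$-noise above $g$ of mass at most*
$$\kappa_C\,\psi\Big(\frac{\ln C}{n}\Big)\|g\|,$$
*where the constants $\kappa_C$ are bounded and tend to 1.*

*Proof.* Discard the types of zero mass. Put $m_k=\int g_k\,d\mu$ and $w_k=g_k/m_k$. The convex hull $B$ of the $w_k$ consists of nonnegative functions of unit mass, and its dimension is at most $n$. If $B$ is a point, take $\nu=g$. Otherwise we may assume that its dimension is $n$, because both bounds increase with $n$.

For $w,a\in B$, let $u(w,a)$ be the largest $u\in[0,1]$ with $a\in uw+(1-u)B$. Then $a\ge u(w,a)\,w$.

The Minkowski–Radon theorem states that the centroid $a$ of an $n$-dimensional convex body satisfies $-(B-a)\subseteq n(B-a)$. Hence $u(w,a)\ge1/(n+1)$ for all $w\in B$. Taking $\nu_k=(n+1)m_ka$ proves the first claim.

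Now draw $a_1,\dots,a_C$ independently and uniformly from $B$. The sets $uw+(1-u)B$ are nested subsets of $B$ with relative volume $(1-u)^n$. So $(1-u(w,a_c))^n$ is uniform on $[0,1]$. It follows that $\min_c1/u(w,a_c)$ is distributed as $\psi(V/n)$, where $V$ is the maximum of $C$ independent standard exponentials.

Give type $k$ its minimizing cluster $c$, and set $\nu_k=m_ka_c/u(w_k,a_c)$. Then $\nu\ge g$, and by (4),
$$\mathbb E\|\nu\|=\|g\|\,\mathbb E\psi(V/n)\le\kappa_C\,\psi\Big(\frac{\ln C}n\Big)\|g\|,\qquad\kappa_C:=\mathbb E\max\Big\{1,\frac{\ln C}V\Big\}.$$
Some draw does at least as well as the expectation.

It remains to bound $\kappa_C$. Integrating tail probabilities gives
$$\kappa_C=1+\ln C\int_0^{\ln C}(1-e^{-v})^C\,v^{-2}\,dv .$$
Fix $\eta\in(0,1)$ and split the integral at $(1-\eta)\ln C$. Using $1-e^{-v}\le v$ for two of the $C$ factors in the first part, we get
$$\kappa_C\le1+(\ln C)^2\exp\big(-(C-2)C^{\eta-1}\big)+\frac\eta{1-\eta}.$$
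This is bounded for $C\ge2$. Letting $C\to\infty$ and then $\eta\to0$ shows that $\kappa_C\to1$. ∎

*Proof of Theorem 1.* Write $g$ as a sum of $L$ nonnegative families of rank at most $\lceil R/L\rceil$. For $L=1$ there is nothing to do, and for $L>1$ we group the nonnegative components. Apply Lemma 1 to each nonzero family with $C'=\lfloor C/L\rfloor$ clusters, and add the resulting noises. Since $\lceil R/L\rceil-1\le R/L$, we can achieve
$$r\le\lceil R/L\rceil,\qquad\text{and, if }C'\ge2,\qquad r\le\kappa_{C'}\,\psi\Big(\frac{L\ln C'}R\Big).$$
Part (b) follows from (4), because $\ln C'/\ln(C/L)\to1$.

If $C'=1$, then $H\le2L$, so $r\le1+2R/H$. If $C'\ge2$, then $H\le4L\ln C'$, so $r\le\kappa_{C'}(1+4R/H)$.

Alternatively, partition the types into $C$ groups of size at most $\lceil K/C\rceil$. Applying the first claim of Lemma 1 to each group gives $r\le\lceil K/C\rceil$. The best of these constructions satisfies both (a) and (b). ∎

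## B Proof Details for the Lower Bounds

### B.1 Reduction to Matrices

A **$(C,L)$-matrix** has rows $Q_k=\sum_cb_{kc}a_c$, where the $a_c$ are probability vectors, $b\ge0$, and each row uses at most $L$ of the $C$ vectors.

Consider a phase model and a $(C,L)$-noise of budget $M$. Let $Q_{kj}$ be the integral of $\nu_k$ over the contexts in phase $j$. By (2), $Q$ is a $(C,L)$-matrix, and $|Q|=M|W|$. Each phase has $\mu$-measure 1, and $y\mapsto y/(W_{kj}+y)$ is concave. Jensen's inequality therefore gives
$$v_{kj}\ge1+\frac{W_{kj}}{Q_{kj}},\qquad \mathrm{Eff}\le\frac1{|W|}\sum_{k,j}\min\{W_{kj},Q_{kj}\}. \tag{5}$$
This step accounts for any dependence of the noise on history.

We also need a finite grid. For $0<\delta\le1$, let $G(d,\delta)$ be the set of vectors in $(\delta/d)\mathbb Z_{\ge0}^d$ whose sum is at most $1+\delta$. Rounding up a nonnegative vector of sum at most 1 gives a member of $G(d,\delta)$ and adds at most $\delta$ to the sum. Moreover,
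$$\#G(d,\delta)=\binom{d+\lfloor d(1+\delta)/\delta\rfloor}{d}\le\big(e(2+1/\delta)\big)^d\le(9/\delta)^d. \tag{6}$$
Finally, there are at most $(eC/L)^L=e^H$ sets of $L$ clusters.

### B.2 The Optimal Order

**Lemma 2.** *Let $M_0\ge1$ and $\Delta\ge128M_0$. There is a nonzero 0/1 matrix $W$, with $K$ rows and at most $R$ columns, such that every $(C,L)$-matrix $Q$ with $|Q|\le M_0|W|$ satisfies*
$$\sum_{k,j}\min\{W_{kj},Q_{kj}\}\le39\sqrt{M_0/\Delta}\;|W| .$$

*Proof.* Since $\Delta>1$, we have $\Delta=\min\{K/C,R/H\}$. Put $d=\lfloor\Delta H\rfloor$. Then $\Delta H/2\le d\le R$ and $Cd\le KH$. Set
$$\eta=\sqrt{M_0H/d}\le\sqrt{2M_0/\Delta}\le1/8,\qquad p=\eta/M_0,$$
so that $pd=H/\eta\ge8$. Let $W$ be a $K\times d$ matrix of independent Bernoulli$(p)$ entries.

A *description* consists of $C$ prototypes $a_c\in G(d,1)$ and, for each row $k$, a set $S_k$ of $L$ clusters and a vector $n_k\in\mathbb Z_{\ge0}^{S_k}$. It defines rows $y_k=p^{-1}\sum_{c\in S_k}n_{kc}a_c$. Since $e^u-1\le2u$ on $[0,1]$,
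$$\mathbb E\exp\sum_j\min\{W_{kj},y_{kj}\}\le e^{2p|y_k|}\le e^{4|n_k|}.$$
Let
$$Z=\sum_{\text{descriptions}}\exp\Big(\sum_{k,j}\min\{W_{kj},y_{kj}\}-5\sum_k|n_k|\Big).$$
The rows are independent and $\sum_{n\in\mathbb Z_{\ge0}^L}e^{-|n|}\le e^L$, so $\mathbb EZ\le9^{Cd}e^{K(H+L)}$.

By Markov's inequality, $Z\le4\,\mathbb EZ$ with probability at least $3/4$. By Chebyshev's inequality, $|W|\ge Kpd/2=KH/(2\eta)$ with probability at least $1/2$. Fix a $W$ with both properties.

Given $Q$, round its prototypes up into $G(d,1)$ and its coefficients up to multiples of $1/p$. This gives a description with $y_k\ge Q_k$ and $|n_k|\le p|Q_k|+L$. Its term in $Z$ is at most $4\,\mathbb EZ$. Using $L\le H$ and $Cd\le KH$, we obtain
$$\begin{aligned}
\sum_{k,j}\min\{W_{kj},Q_{kj}\}&\le5p|Q|+K(H+6L)+Cd\ln9+\ln4\\
&\le5p|Q|+11KH\\
&\le27\eta|W| .
\end{aligned}$$
The claim follows because $27\sqrt2<39$. ∎

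*Proof of Theorem 2.* Put $M_0=\Delta/78^2$. All averages below are over the positive entries of $W$.

Suppose first that $M_0\ge1$. Take $W$ from Lemma 2, and apply the lemma to $Q'=(M_0/M)Q$. The average of $\min\{1,Q'_{kj}\}$ is at most $1/2$. By Jensen's inequality, the average of $1/Q'_{kj}$ is at least 2. So the average of $1/Q_{kj}$ is at least $2M_0/M$.

If $M_0<1$, take any nonzero 0/1 matrix $W$. The average of $Q_{kj}$ is at most $M$, so the average of $1/Q_{kj}$ is at least $1/M\ge M_0/M$.

In both cases, (5) proves the theorem with $c_2=78^{-2}$. ∎

### B.3 The Optimal Constant

**Lemma 3.** *Let $\rho>1$. Let $X\in\mathbb R^R$ have independent coordinates, each of which is a standard exponential with probability $1/\rho$ and zero otherwise. For every fixed $y\ge0$,*
$$\mathbb P\big[X\le y\text{ and }|y|\le\rho|X|\big]\le(1-1/\rho)^R .$$

*Proof.* For one coordinate,
$$\mathbb E\big[e^{\rho X_j/(\rho-1)}\mathbf 1\{X_j\le y_j\}\big]=1-\frac1\rho+\frac1\rho\int_0^{y_j}e^{x/(\rho-1)}dx=\Big(1-\frac1\rho\Big)e^{y_j/(\rho-1)} .$$
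Multiplying over the coordinates gives
$$\mathbb E\Big[\exp\Big(\frac{\rho|X|-|y|}{\rho-1}\Big)\mathbf 1\{X\le y\}\Big]=(1-1/\rho)^R .$$
The integrand is at least 1 on the event in question. ∎

*Proof of Theorem 3.* It suffices to find a nonzero $W$ such that
$$|Q|\ge(1-\varepsilon)\Psi|W|\quad\text{for every }(C,L)\text{-matrix }Q\ge W. \tag{7}$$
Indeed, let $Q$ come from a noise of budget $M$, and let $\beta$ be the maximum of $W_{kj}/Q_{kj}$ over the positive entries of $W$. If $\beta$ is finite, then $\beta Q\ge W$, so (7) gives $\beta M\ge(1-\varepsilon)\Psi$. The theorem then follows from (5), as it also does if $\beta=\infty$.

If $(1-\varepsilon)\Psi\le1$, every $W$ satisfies (7). So assume that $(1-\varepsilon)\Psi>1$, and set
$$\delta=\frac\varepsilon8,\qquad x=\frac{(1+\delta)L\ln(C/L)}R,\qquad\rho=\psi(x),\qquad m=\frac R\rho .$$
Then $(1-1/\rho)^R=(L/C)^{(1+\delta)L}$, and (4) gives $\rho\ge\Psi/(1+\delta)$. The assumption on $\Psi$ implies $x\le2\ln(1/\varepsilon)$. Using (4) again,
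$$m\ge\frac{Rx}{1+x}\ge\frac{\ln A}{1+2\ln(1/\varepsilon)} .$$

Draw the $K$ rows of $W$ independently from the distribution of Lemma 3. A row sum has mean $m$ and variance at most $2m$. For large $A$, Chebyshev's inequality puts it in $[(1-\delta)m,(1+\delta)m]$ with probability at least $1-\delta$. Likewise, $|W|\le(1+\delta)Km$ with probability at least $1-\delta$.

Fix a *codebook* $(a_1,\dots,a_C)\in G(R,\delta)^C$. Its *candidates* are the vectors $y=\sum_{c\in S}b_ca_c$, where $S$ is a set of $L$ clusters and $b/R\in G(L,\delta)$. Call a row $X$ *exceptional* for this codebook if either of the following holds:

- its sum lies outside $[(1-\delta)m,(1+\delta)m]$;
- some candidate satisfies $X\le y$ and $|y|\le\rho|X|$.

By (6) and Lemma 3, a row is exceptional with probability at most
$$\delta+\Big(\frac{9eC}{\delta L}\Big)^L\Big(\frac LC\Big)^{(1+\delta)L}\le\delta+\Big(\frac{9e}{\delta A^\delta}\Big)^L\le2\delta$$
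for large $A$. By Hoeffding's inequality, the probability that some codebook has more than $3\delta K$ exceptional rows is at most $(9/\delta)^{CR}e^{-2\delta^2K}$. This is below $1/2$ for large $A$, because $K\ge ACR$.

All these requirements on $A$ depend only on $\varepsilon$. We can therefore fix a $W$ with $|W|\le(1+\delta)Km$ that has at most $3\delta K$ exceptional rows for every codebook. In particular, $W\ne0$.

Let $Q\ge W$ be a $(C,L)$-matrix. Round its prototypes up to obtain a codebook, and consider a row $k$ that is not exceptional for that codebook. If $|Q_k|\le R$, rounding up its coefficients gives a candidate $y\ge Q_k\ge W_k$. Hence
$$(1+\delta)(|Q_k|+\delta R)\ge|y|>\rho|W_k|\ge(1-\delta)R,$$
so $|Q_k|\ge(1-3\delta)R$. This last inequality also holds if $|Q_k|>R$. Summing over the rows that are not exceptional gives
$$\frac{|Q|}{|W|}\ge\frac{(1-3\delta)^2KR}{(1+\delta)Km}\ge\frac{(1-3\delta)^2}{(1+\delta)^2}\,\Psi\ge(1-8\delta)\Psi .$$
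This proves (7). ∎

## C Proof Details for Mean Efficiency

### C.1 Small Budgets

*Proof of Theorem 4.* If $\Delta\ge128M$, the converse follows from (5) and Lemma 2 with $M_0=M$. Otherwise the claimed bound exceeds 1 and is trivial.

For the construction, we may take $c_1\ge1$. If $M\ge\Delta$, Theorem 1 gives $\mathrm{Eff}\ge1/(1+c_1)$. Otherwise, put $\eta=\sqrt{M/\Delta}$, and note that $\eta\Delta\ge1$.

If $\Delta=R/H$, keep the $\lceil\eta R\rceil$ components of $\lambda^*$ that have the largest mass. If instead $\Delta=K/C$, keep the $\lceil\eta K\rceil$ types that have the largest mass. After scaling down, either choice gives a family $g\le\lambda^*$ with $\|g\|=\eta\|\lambda^*\|$. The value of $\Delta$ for this smaller family is at most $\eta\Delta+1\le2\eta\Delta$.

Theorem 1 supplies a noise above $g$ of mass at most $2c_1\eta^2\Delta\|\lambda^*\|=2c_1M\|\lambda^*\|$. After rescaling it to budget $M$, we have $\nu\ge g/(2c_1)$. Therefore
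$$\omega_k\lambda_k^*\ge\tfrac12\min\{\lambda_k^*,\nu_k\}\ge\frac{g_k}{4c_1},$$
and $\mathrm{Eff}\ge\eta/(4c_1)$. ∎

### C.2 History-Dependent Refinement

We use a standard consequence of symmetrization and the sub-Gaussian maximal inequality. Suppose a class $\mathcal S$ of sets induces at most $\Pi$ subsets of any $m$ points. If $P_m$ is the empirical distribution of $m$ independent draws from $P$, then
$$\mathbb E\sup_{S\in\mathcal S}\big(P_m(S)-P(S)\big)\le2\sqrt{2\ln\Pi/m}. \tag{8}$$

*Proof of Theorem 5.* With $\phi_k(x)=\max\{x,0\}$, refined noises include all $(C,1)$-noises and all $(D,D)$-noises. One of these two classes has $H\ge(D+\ln C)/2$. Theorem 1 then gives $\nu\ge\lambda^*$ within the stated budget, and hence $\mathrm{Eff}\ge1/2$.

For the converse, let $m=\lceil2000(D+1+\ln C)\rceil$. Take one type for each tuple $k\in\{1,\dots,R\}^m$, and let $W_{kj}$ count the occurrences of $j$ in $k$. Write $P_k=W_k/m$, and let $P$ be uniform on the phases.

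Fix one context $z_j$ in each phase, and put $Q_{kj}=\nu_k(z_j)$. Let $\mathcal S$ consist of the sets of phases that a halfspace cuts from one of the $C$ configurations $(h_c(z_j))_{j\le R}$. Because $\phi_k$ is nondecreasing, every set $\{j:Q_{kj}>y\}$ belongs to $\mathcal S$.

Halfspaces in $\mathbb R^D$ have VC dimension $D+1$, so Sauer's lemma gives $\Pi\le C(em/(D+1))^{D+1}$. Put $e_k=\sup_{S\in\mathcal S}(P_k(S)-P(S))$. A uniformly random type is a sample of $m$ independent phases. By (8), the average of $e_k$ over types is at most
$$2\sqrt{2(2+\ln2000)/2000}<1/4 .$$

Positive entries of $W$ are at least 1. Therefore
$$\sum_{j:W_{kj}>0}\frac{W_{kj}Q_{kj}}{W_{kj}+Q_{kj}}\le\sum_jW_{kj}\min\{1,Q_{kj}\}=m\int_0^1P_k\{j:Q_{kj}>y\}\,dy\le m\Big(\frac{|Q_k|}R+e_k\Big).$$
Sum over $k$ and divide by $|W|=Km$. Then average over the contexts, drawing each $z_j$ from $\mu$ restricted to phase $j$. Since $\mathbb E|Q|=M|W|$, we obtain $\mathrm{Eff}\le Mm/R+1/4$. So $\mathrm{Eff}\ge1/2$ requires $M\ge R/(4m)$. ∎

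## D Why Overlap Needs Nonnegative Rank

**Proposition 1.** *There is a $\gamma>0$ such that, for every $R=3^n$, some phase model has rank $R$ and every $(R,R)$-noise $\nu\ge\lambda^*$ has $\|\nu\|\ge R^\gamma\|\lambda^*\|$.*

Here $\Delta=1$, so Theorem 1(a) cannot hold under a bound on rank alone.

*Proof.* Let $F$ be the $4\times4$ circulant matrix with first row $(1,1,0,0)$. It has rank 3 and is the classical example separating the two notions of rank (see Cohen and Rothblum, 1993). Take $W=F^{\otimes n}$, which has rank $3^n$ and $|W|=8^n$.

For $1<p<2$ with conjugate exponent $p'$, let $\sigma=\|F\|_{p\to p'}$. We first show that $\sigma^{p'}<8/3$ for some $p$. For a probability vector $\beta$ on $\mathbb Z_4$, monotonicity of Rényi entropy between the orders $1/2$ and $1/p$ gives
$$\sum_i\big(\beta_i^{1/p}+\beta_{i+1}^{1/p}\big)^{p'}\le\sum_i(\beta_i+\beta_{i+1})^{p'-2}\big(\sqrt{\beta_i}+\sqrt{\beta_{i+1}}\big)^2 .$$
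The maximum of the left side over $\beta$ is $\sigma^{p'}$. The right side is continuous in $\beta$ and decreases as $p'\to\infty$. Only terms with $\beta_i+\beta_{i+1}=1$ survive in the limit. A point mass has two such terms, each equal to 1. Any other $\beta$ has at most one, and it is at most 2. By compactness, the right side is uniformly below $8/3$ for large $p'$. Fix such a $p'$.

Since $p\le p'$, Minkowski's inequality gives $\|W\|_{p\to p'}\le\sigma^n$. Averaging the noise over each phase gives a matrix $Q=\sum_{c=1}^Rb_ca_c^\top\ge W$ with nonnegative factors. Write $|Q|=r8^n$. On the support of $W$ we have $\sum_c(b_{ck}a_{cj})^{1/p}\ge1$. Summing over that support and applying Hölder's inequality,
$$8^n\le\sigma^n\sum_c(|b_c|\,|a_c|)^{1/p}\le\sigma^n\,3^{n/p'}(r8^n)^{1/p}.$$
Hence $r\ge\big(8/(3\sigma^{p'})\big)^{(p-1)n}=R^\gamma$ for a constant $\gamma>0$. ∎
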